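# LOWER BOUNDS FOR DESCENT METHODS WITH SHORT MEMORY AND ARBITRARY FORWARD CURVE SEARCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper studies methods that minimize a convex function by forward steps: a nonnegative multiple of the steepest descent direction, plus any correction supplied by the Hessian and higher derivatives at the current point. We prove that no line or curve search gives a descent method of this kind the accelerated rate, even if the search knows the whole function. For functions with Lipschitz Hessian, in dimension proportional to $K$, the worst error after $K$ steps is at least of order $K^{-63/22-\delta}$ for every $\delta>0$. Under an Armijo type condition it is at least of order $K^{-49/18-\delta}$. Both exponents are below the exponent 3 of the accelerated cubic Newton method. For Lipschitz gradients the corresponding exponents are $3/2$ and $4/3$. The bounds extend to Lipschitz $p$-th derivatives, and to methods that use the derivatives at the last $m$ iterates. For memory two and steps of length of order $\ln K/K$, with searches not counted, the best exponent is exactly $(3p-1)/2$.

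## Introduction

In this paper we ask how much a search can accomplish in solving the problem

$$\text{(A)}\qquad \min\{f(x):x\in R^n\},$$

where $f$ is convex and has a Lipschitz continuous derivative of order $p$. We write $g=\nabla f$, $H=\nabla^2 f$, and $f^*$ for the optimal value.

The classical methods form a line or a curve from the derivatives at the current point, search along it, and discard the derivatives. Steepest Descent uses the ray $x-tg$. Trust region methods use the curve $x-(H+\lambda I)^{-1}g$. The Second Order Steepest Descent method (SOSD) of Ben-Tal and De Hulsters [1] uses the parabola

$$x\leftarrow x+td+\tfrac12t^2z, \tag{1}$$

with $d$ a signed Newton direction and $z$ a steepest descent direction. These authors proposed (1) as the basic second order algorithm. They studied its convergence and its local rate, but not its global rate.

Global rates are now known for several methods of this type. For $p=2$, regularized Newton methods have error $O(K^{-2})$ after $K$ steps [2], [3]. Methods with momentum, which accumulate all past gradients, achieve $O(K^{-3})$ [4], [5], and even $O(K^{-7/2})$. For general $p$ the optimal order is $K^{-\kappa}$, where

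$$\kappa=\frac{3p+1}{2};$$

see [6], [7], [8] for the methods, and [9], [10] for the lower bounds.

There are reasons to suspect that a good search could replace momentum. On quadratic functions, Steepest Descent with Chebyshev stepsizes has the accelerated rate [11]. For general convex functions with Lipschitz gradient, stepsizes alone improve its exponent from 1 to about 1.27 [12]. In experiments on logistic regression, adaptive Newton methods without momentum outperform the accelerated ones [8], [13].

The lower bounds known to us do not decide the matter. Those of [9], [10] apply equally to methods with momentum. Those of [14] concern coefficients fixed in advance, and those of [15] concern nonconvex functions.

We show that, for descent methods that move forward, no search is enough. For each $K$ we construct one function on which *every* admissible sequence is slow. The stepsizes, the regularization and the shape of the curve may therefore be random, or chosen with full knowledge of $f$. Table 1 summarizes the results.

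**Table 1: Exponents $\beta$ in the error $K^{-\beta}$**

| | $p=1$ | $p=2$ | any $p$ |
|---|---|---|---|
| classical methods (known) | 1 | 2 | $p$ |
| optimal methods with momentum (known) | 2 | 7/2 | $\kappa$ |
| descent | $\le 3/2$ | $\le 63/22$ | $\le\kappa(\kappa+1)/(\kappa+2)$ |
| sufficient decrease | $\le 4/3$ | $\le 49/18$ | $\le\kappa^2/(\kappa+1)$ |
| steps of order $\ln K/K$ | $\le 1$ | $\le 5/2$ | $\le\kappa-1$ |

The last three rows are proved here. They apply to the forward methods of bounded memory defined in Section 1, in dimension $O(K)$. The function is constructed in Section 2 and analyzed in Sections 3 and 4. Section 5 shows that the last row is attained with memory two.

The idea of the proof is as follows. If $f$ is separable, the same coefficient multiplies the gradient in every block of variables. The running sum of these coefficients therefore acts as a clock, which must advance a long way before $f$ is nearly minimized. One family of blocks prevents a descent method from advancing the clock much in one step.

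A second family consists of traps, which are set off at successive clock readings. A trap contains a smoothed maximum whose variables can be discovered only one per step. Until all are discovered, the trap exerts a force that no Hessian correction can cancel. If the clock runs on, the resulting displacement switches on a stronger force, and then a stronger one, until $f$ exceeds its initial value. The method must therefore wait at every trap.

The staggered maximum that hides variables is Nemirovski's device; for smoothed versions see [16], [17]. The new elements are the clock and the cascade of forces.

## §1. THE CLASS OF METHODS AND THE MAIN RESULT

Let $\mathcal F_p(L,R)$ be the set of convex functions whose $p$-th derivative is $L$-Lipschitz in the Euclidean norm, and which have a minimizer $x^*$ with $\|x^*\|\le R$. All sequences start at $x_0=0$. Define

$$U(x)=\bigcap_{\varepsilon>0}\operatorname{span}\{g(y)-g(x):\|y-x\|<\varepsilon\}.$$

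This subspace contains the range of $H(x)$. It also contains the vectors $D^jf(x)[h_1,\dots,h_{j-1}]$, $j\ge2$, whenever they exist.

**Definition.** Let $I_k=\{j\ge0:k-m<j\le k\}$. A sequence $\{x_k\}$ is a *forward sequence of memory $m$* if

$$x_{k+1}=x_k-\sum_{j\in I_k}t_{kj}\,g(x_j)+u_k,\qquad u_k\in\sum_{j\in I_k}U(x_j),\qquad t_k:=\sum_{j\in I_k}t_{kj}\ge0. \tag{2}$$

Nothing else is assumed about $t_{kj}$ and $u_k$, so searches are free. However, every point whose derivatives supply a direction counts as an iterate.

Memory one includes all steps $-\varphi(H)g$ with $\varphi(0)\ge0$, since $\varphi(H)g-\varphi(0)g$ lies in the range of $H$. Thus it includes Steepest Descent with any positive stepsizes, Levenberg–Marquardt and cubically regularized steps, and all parabolas (1) formed from two such directions. It includes SOSD, which takes a steepest descent step where $H$ is singular, and the basic tensor method of [10]. Extragradient methods have memory two. The Fletcher–Reeves method restarted every $m$ steps has memory $m$.

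Put $B(x,y)=f(x)-f(y)-g(y)^T(x-y)\ge0$. A sequence has *sufficient decrease* with constant $\sigma\in(0,1]$ if

$$f(x_k)-f(x_{k+1})\ge\sigma\min\{B(x_{k+1},x_k),\,B(x_k,x_{k+1})\}. \tag{3}$$

Write $h=x_{k+1}-x_k$. Condition (3) follows from the Armijo inequality $f(x_{k+1})\le f(x_k)+\sigma g(x_k)^Th$, $\sigma<1$. It also holds, with $\sigma=1$, whenever $g(x_{k+1})^Th\le0$. In particular it holds for exact linesearch.

**Theorem 1** [Lower Bound for Arbitrary Forward Searches]

*For each integer $p\ge1$ and each $\delta\in(0,1)$ there are positive constants $c,C,M_0$ with the following property. Let $K,m,M$ be positive integers with $M\ge M_0$ and $mM\le K$, and let $L,R>0$. Then there is an $f\in\mathcal F_p(L,R)$, in at most $CK$ variables and with $\|g(0)\|\le LR^p$, such that*

$$f(x_k)-f^*\ \ge\ c\,M\,\frac{LR^{p+1}}{K^{\kappa+\delta}},\qquad k=0,\dots,K, \tag{4}$$

*for every forward sequence $x_0,\dots,x_K$ of memory $m$ that satisfies one of these conditions:*

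*(a) $f(x_k)\le f(x_0)$ for all $k$, and $m^{\kappa+1}M^{\kappa+2}\le K^\kappa$;*

*(b) inequality (3) holds for all $k$, and $m^\kappa M^{\kappa+1}\le\sigma K^\kappa$;*

*(c) $\|x_{k+1}-x_k\|\le R/(7mM)$ for all $k$.*

Up to $K^\delta$, the number $M$ is the factor lost relative to the optimal rate. Fix $m$ and $\sigma$, and take $M$ as large as permitted. It is of order $K^{\kappa/(\kappa+2)}$ in (a), and of order $K^{\kappa/(\kappa+1)}$ in (b). In (c), for steps of order $R\ln K/K$, it is of order $K/\ln K$. This gives the last three rows of Table 1.

Condition (a) allows nonmonotone searches that remain in the initial level set. Condition (c) requires no descent at all. In (b) the loss is of order $(K/m)^{\kappa/(\kappa+1)}$, so even memory $m=K^{1-\varepsilon}$ is too short for the optimal rate.

## §2. CONSTRUCTION OF THE FUNCTION

Throughout this section $C$ denotes constants depending only on $p$, and $\mathbf 1$ is the vector of ones. Fix a convex $C^\infty$ function $\rho$ with

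$$\rho(v)=0\quad(v\le0),\qquad \rho(v)=v-\tfrac12\quad(v\ge1).$$

Then $0\le\rho'\le1$ and $\rho(v)\ge v-\frac12$ everywhere.

**Lemma 1.** *For $N\ge2$ there is a symmetric convex function $S\in C^{p+1}(R^N)$ such that:*

*(i) $S(v+a\mathbf 1)=S(v)+a$, and $\max_jv_j-1\le S(v)<\max_jv_j$;*

*(ii) if $v_j<\max_iv_i-1$, then $S$ does not depend on its $j$-th variable near $v$;*

*(iii) the derivatives of $S$ of orders $1,\dots,p+1$ along unit vectors are bounded by $C(1+\ln N)^C$.*

**Proof.** Let $q=p+2+\lceil\ln N\rceil$, and let $S(v)$ be the unique root $s$ of

$$\sum_j(v_j-s)_+^q=1 .$$

The epigraph of $S$ is the convex set on which this sum is at most one. Properties (i) and (ii) follow directly from the equation.

For (iii), let $\|h\|=1$, $\tau_j=(v_j+th_j-s)_+$ and $F(t,s)=\sum_j\tau_j^q$. At a root, Hölder's inequality gives $\sum_j\tau_j^{q-r}\le N^{r/q}\le e^r$. Hence the partial derivatives of $F$ of order $r\le p+1$ are bounded by $(eq)^r$. Also $-\partial_sF=q\sum_j\tau_j^{q-1}\ge1$, so the implicit function theorem applies.

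Differentiate $F(t,s(t))=1$ exactly $r$ times. This expresses $s^{(r)}\partial_sF$ as a polynomial, depending only on $r$, in these partial derivatives and in $s',\dots,s^{(r-1)}$. Induction on $r$ gives (iii). ∎

We shall use the staggered version

$$T(\eta)=S(\eta_1-2,\ \eta_2-4,\ \dots,\ \eta_N-2N).$$

Given the data of Theorem 1, set

$$J=\lceil8/\delta\rceil,\qquad M_0=2^{J+5},\qquad N=\lceil M_0K/M\rceil,\qquad P=mM,\qquad \lambda=K^{4/J},$$

$$\omega=\sqrt{m/N},\qquad w_l=\lambda^l\omega^3\quad(0\le l\le J),\qquad \theta=\frac{m\,w_0^{p-1}}{7\lambda N^2}=\frac{m^{\kappa-1}}{7\lambda N^\kappa}.$$

Since $M_0\le M\le P\le K$, we have

$$2\le N\le K,\qquad \lambda\ge2,\qquad w_J\ge K^{5/2},\qquad \theta\le\frac{m^{\kappa-1}M^\kappa}{1000\,K^\kappa}\le\frac1{1000}. \tag{5}$$

There are $M$ *traps*, numbered $b=1,\dots,M$. Each has its own variables $y^0,\dots,y^J\in R^N$; we omit the index $b$ from them. The *triggers* of trap $b$ are

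$$A_0=-Nb,\qquad A_l=\sum_{j=1}^{N-1}\rho\left(\frac{|y^{l-1}_{j+1}-y^{l-1}_j|}{w_l}-1\right)\quad(1\le l\le J).$$

Its *gates* are

$$G_l=Nw_l^{p+1}\,\rho\left(\frac{A_l+T(y^l/w_l)}{N}\right)\quad(0\le l\le J).$$

The function of the trap is

$$F_b=-\theta\omega\sum_{j=1}^Ny^0_j+\sum_{l=0}^JG_l .$$

With $2P$ further scalar variables $\xi_i$, define

$$f=\sum_{i=1}^{2P}\big[\rho(\xi_i-i)-\theta\xi_i\big]+\sum_{b=1}^MF_b. \tag{6}$$

The number of variables is $2P+M(J+1)N$, which is $O(K)$ for fixed $\delta$. The function is convex, because $A_l$ and $T$ are convex and $\rho$ is convex and nondecreasing. It is of class $C^{p+1}$, since $\rho(|v|-1)$ is smooth. Moreover $f(0)=0$ and $\|g(0)\|=\theta\sqrt{3P}$.

**Lemma 2.** *The function (6) has the following properties.*

*(i) Its $p$-th derivative is Lipschitz with a constant $L_0=C(J+2)(1+\ln N)^C\ge1$.*

*(ii) It has a minimizer of norm at most $R_0=7P^{3/2}$.*

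*(iii) If $G_J$ is the last gate of any one trap, then*

$$f\ge-10\,\theta P^2+\tfrac12\sum_i\rho(\xi_i-i)+G_J .$$

*(iv) If $\xi_i\le P$ for all $i>P$, then $f-f^*\ge\theta P^2/2$.*

**Proof.** (i) Dividing the variables of $G_l$ by $w_l$, and its value by $w_l^{p+1}$, does not change its derivatives of order $p+1$. So we may take $w_l=1$. Then $G_l=N\rho(\Phi/N)$, with $\Phi=A_l+T$.

By Lemma 1 there is a number $\Lambda=C(1+\ln N)^C\ge1$ such that, along any unit vector $h$,

$$|\Phi'|\le\Lambda\sqrt N,\qquad |\Phi^{(r)}|\le\Lambda\quad(2\le r\le p+1).$$

Here we used $\sum_j|h_{j+1}-h_j|\le2\sqrt N$, and $\sum_j|h_{j+1}-h_j|^r\le2^r$ for $r\ge2$.

By the chain rule, $G_l^{(p+1)}$ is a sum of at most $C$ terms of the form

$$N^{1-a}\rho^{(a)}\,\Phi^{(r_1)}\cdots\Phi^{(r_a)},\qquad r_1+\dots+r_a=p+1.$$

For $a=1$ the term is bounded by $\Lambda$. For $a\ge2$ it is bounded by $CN^{1-a/2}\Lambda^a\le C\Lambda^{p+1}$. Each trap has $J+1$ gates, and distinct summands of (6) have disjoint variables. Hence $|D^{p+1}f[h,\dots,h]|\le C(J+2)\Lambda^{p+1}$, and polarization gives (i).

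(ii), (iii) The $i$-th bracket in (6) has a minimizer in $[i,i+1]$. Since $\theta(v-1)\le\rho(v)/2$, the bracket is at least $\frac12\rho(\xi_i-i)-\theta(i+1)$.

In trap $b$, write $y^0=w_0\eta$, and let $\bar\eta$ be the mean of the coordinates of $\eta$. We have $Nw_0^{p+1}=7\lambda\theta m^2$, so the linear term and $G_0$ add up to

$$\theta m^2\left[7\lambda\,\rho\big(T(\eta)/N-b\big)-\bar\eta/N\right]. \tag{7}$$

Symmetry and convexity of $S$ give $T(\eta)\ge\bar\eta-N-1+S(0)$, with equality when $\eta_j-2j$ does not depend on $j$. So it suffices to minimize (7) over the vectors

$$\eta_j=N(v+b)-S(0)+2j,\qquad v\in R.$$

The minimum occurs where $7\lambda\rho'(v)=1$, and hence at some $v\in(0,1)$. There $0\le\eta_j\le N(b+4)$. Therefore $\|y^0\|\le m^{3/2}(b+4)$, and the minimum of (7) is at least $-\theta m^2(b+4)$.

At this point consecutive coordinates of $y^0$ differ by $2w_0\le w_1$. If we take $y^1=\dots=y^J=0$, all the remaining gates vanish. Since gates are nonnegative, we have found a minimizer of $F_b$.

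Summing over the blocks, we obtain a minimizer of $f$ with squared norm at most $18P^3+25P^3\le R_0^2$. The negative constants in the lower bounds add up to at least $-5\theta P^2-5\theta P^2$. This proves (ii) and (iii).

(iv) For $i>P$, the $i$-th bracket exceeds its minimum by at least $\theta(i-P)$. Sum over these $i$. ∎

## §3. THE CLOCK AND THE CASCADE OF GATES

Let $x_0,\dots,x_K$ be a forward sequence of memory $m$ for the function (6). Assume that it satisfies (a), (b) or (c), with $R=R_0$. All iteration indices below are at most $K$. Define the *clock*

$$s_k=\theta(t_0+\dots+t_{k-1}),\qquad s_0=0.$$

It is nondecreasing.

Suppose that, for some vector $a$, the function $a^Tg(\cdot)$ equals a constant $\gamma$ near each $x_j$, $j\in I_k$. Then $a$ is orthogonal to each $U(x_j)$, and (2) gives

$$a^T(x_{k+1}-x_k)=-\frac\gamma\theta\,(s_{k+1}-s_k). \tag{8}$$

For example, $\partial f/\partial\xi_i=-\theta$ wherever $\xi_i<i$. By induction,

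$$s_k<i\quad\Longrightarrow\quad \xi_i=s_j\ \text{ at }x_j\text{ for all }j\le k+1. \tag{9}$$

Now fix a trap $b$. Suppose that the clock reaches $mb$, and let $k_0$ be the first index with $s_{k_0}\ge mb$. Call the index $j$ *untouched* at $x_k$ if

$$y^0_j=\omega s_k,\qquad y^l_j=0\quad(1\le l\le J).$$

Note that in this case $y_j^0/w_0=Ns_k/m$.

**Lemma 3.** *For $k\le k_0+N-2$, the index $N$ is untouched at $x_k$. Moreover, near $x_k$ no gate of the trap depends on $y^0_N,\dots,y^J_N$.*

**Proof.** Suppose that all indices are untouched at $x_k$ and that $s_k<mb$. Then the argument of $\rho$ in every gate is negative, so all gates vanish near $x_k$. By (8) and induction, all indices are untouched at $x_0,\dots,x_{k_0}$.

Next let $0\le r\le N-2$, and suppose that all indices $j>r$ are untouched at $x_0,\dots,x_{k_0+r}$. Consider one of these points, and let $j\ge r+2$. In each $T(y^l/w_l)$, the $j$-th argument of $S$ is at least 2 below the $(r+1)$-st. By Lemma 1(ii), $T(y^l/w_l)$ does not depend on $y^l_j$ nearby.

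The differences between $y^l_j$ and its neighbors are zero, so no trigger depends on $y^l_j$ nearby either. By (8), $j$ remains untouched at the next iterate. Induction on $r$ proves both assertions. ∎

We say that gate 0 is *closed* at $x_k$ if $s_k\ge m(b+5)$. We say that gate $l\ge1$ is *closed* at $x_k$ if $A_l\ge5N$ there.

Let $k\le k_0+N-2$, and let gate $l$ be closed at $x_k$. Bound $S$ from below by its last argument minus one, and use Lemma 3. In both cases we obtain

$$A_l+T(y^l/w_l)\ge5N-2N-1\ge2N. \tag{10}$$

In particular, $\rho$ is on its linear part in $G_l$ near $x_k$.

The integers $\lfloor s_k\rfloor$ will be called *readings* of the clock. A *run* is a set of consecutive indices in $[k_0,k_0+N-2]$. The main estimate follows.

**Lemma 4.** *A run on which gate $l$ is closed contains at most $\nu_l=3m(2^{J-l}-1)$ distinct readings.*

**Proof.** We use downward induction on $l$.

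For $l=J$ we must show that the gate is not closed at any index of a run. In cases (a) and (b) we have $f(x_k)\le0$. If gate $J$ were closed, then (10) and (5) would give $G_J\ge w_J^{p+1}\ge K^5>10\theta P^2$. This contradicts Lemma 2(iii). In case (c) each step has length at most $\sqrt P$. Hence $\|x_k\|\le K^{3/2}<w_J/2$, and so $A_J=0$.

Now let $l<J$, and consider the linear function

$$Q=\sum_{j=1}^N(y^l_N-y^l_j).$$

Its gradient is $a=Ne_N-\mathbf 1$, in the block $y^l$. We compute $a^Tg$ near an iterate of the run.

- The linear term of the trap contributes nothing, since the coordinates of $a$ sum to zero.
- The gate $G_{l+1}$ contributes nothing. It depends on $y^l$ only through differences, and locally it does not depend on $y^l_N$.
- By (10), the gate $G_l$ locally equals $w_l^{p+1}\big(A_l+T(y^l/w_l)\big)$ plus a constant. By Lemmas 1(i) and 3, it contributes $-w_l^p$.

No other term involves $y^l$. Thus $a^Tg=-w_l^p$ near every iterate of the run.

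Discard the first $m-1$ indices of the run. Equation (8) applies to all steps between the remaining iterates. Hence there is a number $s^*$ such that, at these iterates,

$$Q=\frac{w_l^p}{\theta}(s_k-s^*),\qquad\text{where}\quad \frac{w_l^p}{\theta}\ge\frac{7N^2w_{l+1}}m .$$

If $|s_k-s^*|\ge m$, it follows that

$$\sum_{j=1}^{N-1}|y^l_{j+1}-y^l_j|\ \ge\ \frac{|Q|}N\ \ge\ 7Nw_{l+1}.$$

Since $\rho(v-1)\ge v-\frac32$, this gives $A_{l+1}\ge5N$. In other words, gate $l+1$ is closed.

The clock is nondecreasing, so the remaining indices with $|s_k-s^*|\ge m$ form at most two runs. Each contains at most $\nu_{l+1}$ readings. The indices with $|s_k-s^*|<m$ give at most $2m+1$ readings, and the discarded indices give at most $m-1$. The total is at most $2\nu_{l+1}+3m=\nu_l$. ∎

**Lemma 5.** *If $s_k<P$, then the indices $k,\dots,k+N-1$ give at most $2^{J+2}m$ distinct readings.*

**Proof.** Use the trap $b=\lfloor s_k/m\rfloor+1\le M$. Among these indices, those with clock value below $m(b+5)$ give at most $6m$ readings.

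If there are other indices, then $k_0$ exists and $k_0>k$. The other indices therefore form a run on which gate 0 is closed. By Lemma 4, the total is at most $6m+3m(2^J-1)\le2^{J+2}m$. ∎

## §4. PROOF OF THEOREM 1

We first show that $s_K<P$. Suppose, to the contrary, that $s_K\ge P$.

Divide the indices $0,\dots,K$ into consecutive groups of $N$, the last possibly shorter. There are at most $K/N+1\le2M/M_0$ groups. A group that starts with clock value at least $P$ gives no reading below $P$. By Lemma 5, the number of readings among $0,\dots,P-1$ is at most

$$\frac{2M}{M_0}\,2^{J+2}m=\frac P4 .$$

Every other integer $i$ in this range is *skipped*: for some $k$ we have $s_k<i$ and $s_{k+1}\ge i+1$. So at least $3P/4$ integers are skipped. By (9), when $i$ is skipped, $\xi_i-i$ moves in one step from a value $v<0$ to a value $v'\ge1$. We distinguish three cases.

*Case (a).* By (5), $\theta P^2\le1/1000$. After a skip, Lemma 2(iii) gives

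$$f(x_{k+1})\ge-\tfrac1{100}+\tfrac14>f(x_0).$$

Hence no integer is skipped.

*Case (b).* By (5), $\theta P\le\sigma/1000$. For a skipped integer,

$$\rho(v')-\rho(v)-\rho'(v)(v'-v)=v'-\tfrac12\ge\tfrac12,$$

$$\rho(v)-\rho(v')-\rho'(v')(v-v')=\tfrac12-v\ge\tfrac12 .$$

All summands of $f$ are convex. So, by (3), a step that skips $r$ integers decreases $f$ by at least $\sigma r/2$. The total decrease is at most $10\theta P^2$. Hence at most $20\theta P^2/\sigma\le P/50$ integers are skipped.

*Case (c).* If $s_k<P$, then by (9) each of the $P$ variables $\xi_i$, $i>P$, changes by $s_{k+1}-s_k$. The step has length at most $R_0/(7P)=\sqrt P$. Hence $s_{k+1}-s_k\le1$, and no integer is skipped.

Each case gives a contradiction, so $s_K<P$. By (9) and Lemma 2(iv), $f(x_k)-f^*\ge\theta P^2/2$ for all $k\le K$. Since $3(p+1)/2=\kappa+1$, we obtain

$$\frac{f(x_k)-f^*}{L_0R_0^{p+1}}\ \ge\ \frac{\theta P^{1-\kappa}}{2\cdot7^{p+1}L_0}\ =\ \frac{M}{2\cdot7^{p+2}\,\lambda L_0\,(MN)^\kappa}.$$

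Here $MN\le2M_0K$ and $\lambda\le K^{\delta/2}$. Also $L_0=O(K^{\delta/2})$, with a constant depending only on $p$ and $\delta$. This proves (4) for $L=L_0$ and $R=R_0$. In addition, $\|g(0)\|=\theta\sqrt{3P}\le L_0R_0^p$.

For general $L$ and $R$, replace $f$ by

$$\frac L{L_0}\left(\frac R{R_0}\right)^{p+1}f\left(\frac{R_0}{R}x\right).$$

This scaling preserves the form (2), the conditions (a)–(c), the bound on $g(0)$ and the inequality (4). ∎

## §5. SHARPNESS OF THE BOUND FOR SHORT STEPS

In this section we show that the exponent $\kappa-1$ in Table 1 cannot be lowered. As in Theorem 1, the work done in searches is not counted.

We use a result of Nesterov [10]. Let $f$ be convex with $L$-Lipschitz $p$-th derivative. Then the model

$$\Omega_y(h)=\sum_{j=0}^p\frac1{j!}D^jf(y)[h]^j+\frac{pL}{(p+1)!}\|h\|^{p+1}$$

is convex in $h$. By Taylor's formula, $\|g(y+h)-\nabla\Omega_y(h)\|\le2L\|h\|^p$.

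**Theorem 2** [Attainment of the Exponent $\kappa-1$]

*Let $f\in\mathcal F_p(L,R)$ and $\|g(0)\|\le LR^p$. Let $K$ exceed a constant depending on $p$, and put $\mu=150\kappa\ln K/K$. Then there is a forward sequence of memory two, with steps of length at most $2\mu R$, such that for some $k\le K$*

$$f(x_k)-f^*\le8LR^{p+1}\mu^{\kappa-1}.$$

**Proof.** Put $r=\mu R$ and $\varepsilon=4LR^p\mu^{\kappa-1}$. We take double steps $x\to y\to x_+$ until the gradient norm is at most $\varepsilon$.

For $g=g(x)$ and $t>0$, define

$$y=x-tg,\qquad h=\arg\min_h\left\{\Omega_y(h)-g^Th+\frac{\|h\|^2}{2t}\right\},\qquad x_+=y+h.$$

By the optimality condition, $h$ is a positive multiple of $g(x)-g(y)$ plus a vector of $U(y)$. So both steps have the form (2), with $m=2$.

The vector $h$ depends continuously on $t$ and tends to zero with $t$. Take $t=r/\|g\|$ if this value satisfies $4Lt\|h\|^{p-1}\le1$, and call the double step *full*. Otherwise take a smaller $t$ that gives equality. For $p=1$ every double step is full, since $\|g\|>\varepsilon=4Lr$.

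Let $g_+=g(x_+)$, $v=g-h/t=\nabla\Omega_y(h)$ and $e=g_+-v$. Then $x_+=x-tv$ and $\|e\|\le\|h\|/(2t)$. Convexity gives $(g-g_+)^Tv\ge0$, and therefore

$$\|g\|^2-\|g_+\|^2=\|g-v\|^2-\|e\|^2+2(g-g_+)^Tv\ge\frac{3\|h\|^2}{4t^2}.$$

Define $\vartheta\ge0$ by $\vartheta^2=1-\|g_+\|^2/\|g\|^2$. We obtain

$$\|h\|\le\frac{2\vartheta r}{\sqrt3},\qquad \|e\|\le\frac{\vartheta\|g\|}{\sqrt3}. \tag{11}$$

In particular, the steps have the required length. With $\ell=\kappa\ln K\ge\ln(LR^p/\varepsilon)$, the sum of $\vartheta^2$ over all double steps is at most $2\ell+1$.

We have $x_++tg_+=x+te$ and $g_+^T(x_+-x^*)\ge0$. So a double step increases the distance to $x^*$ by at most $t\|e\|\le\vartheta r$. Over at most $K$ double steps, the increase is at most $r\sqrt{K(2\ell+1)}$, which is below $R$ for large $K$. The points $x$ therefore stay within $2R$ of $x^*$.

It remains to count the double steps. If a double step is not full, then $\|h\|^{p-1}=1/(4Lt)\ge\varepsilon/(4Lr)$. This means $\|h\|\ge r\sqrt\mu$, and (11) gives $\vartheta^2\ge3\mu/4$. There are at most $4(2\ell+1)/(3\mu)$ such double steps.

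To count the full ones, cover $(\varepsilon,LR^p]$ by at most $10\ell+1$ disjoint intervals $(0.9\Gamma,\Gamma]$. Suppose that $\|g\|$ and $\|g_+\|$ lie in the same interval. Then $\|e\|\le0.26\|g\|$ by (11), and so

$$f(x)-f(x_+)\ge t\,g_+^Tv\ge t\|g_+\|\big(\|g_+\|-\|e\|\big)\ge\tfrac12t\|g\|\Gamma .$$

For a full double step the decrease is at least $r\Gamma/2$. On entering the interval, the error is at most $2R\Gamma$. So at most $4/\mu$ full double steps stay in the interval, and at most one leaves it.

For large $K$, the total number of double steps is at most $60\ell/\mu=0.4K$. Thus, within $K$ single steps, we reach a point with $\|g\|\le\varepsilon$. Its error is at most $2R\varepsilon$. ∎

**Remarks**

(i) We have not shown that the exponents in cases (a) and (b) are sharp. They exceed the exponent $\kappa-1$ for short steps by $2/(\kappa+2)$ and $1/(\kappa+1)$, respectively.

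(ii) The assumption $t_k\ge0$ is used in Lemmas 4 and 5. Theorem 1 does not cover methods that run the clock backward. Nor does it cover methods that both take long steps and leave the initial level set.

(iii) The function (6) depends on $K$, and its Hessian is singular at the iterates. The theorem is a statement about the global worst case. It does not conflict with fast local convergence at a nondegenerate minimizer.

## References

(1) Ben-Tal, A. and De Hulsters, L. "The Second Order Steepest Descent Method" Technical Report 86-33, 1986.

(2) Nesterov, Yu. and Polyak, B.T. "Cubic Regularization of Newton Method and its Global Performance" Math. Prog. 108 (2006) 177-205.

(3) Mishchenko, K. "Regularized Newton Method with Global $O(1/k^2)$ Convergence" SIAM J. Optim. 33 (2023) 1440-1462.

(4) Nesterov, Yu. "Accelerating the Cubic Regularization of Newton's Method on Convex Problems" Math. Prog. 112 (2008) 159-181.

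(5) Doikov, N. "Primal Acceleration of Newton's Method" arXiv:2608.21359, 2026.

(6) Monteiro, R.D.C. and Svaiter, B.F. "An Accelerated Hybrid Proximal Extragradient Method for Convex Optimization and its Implications to Second-Order Methods" SIAM J. Optim. 23 (2013) 1092-1125.

(7) Kovalev, D. and Gasnikov, A. "The First Optimal Acceleration of High-Order Methods in Smooth Convex Optimization" NeurIPS, 2022.

(8) Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y. and Sidford, A. "Optimal and Adaptive Monteiro-Svaiter Acceleration" arXiv:2205.15371, 2022.

(9) Arjevani, Y., Shamir, O. and Shiff, R. "Oracle Complexity of Second-Order Methods for Smooth Convex Optimization" Math. Prog. 178 (2019) 327-360.

(10) Nesterov, Yu. "Implementable Tensor Methods in Unconstrained Convex Optimization" Math. Prog. 186 (2021) 157-183.

(11) Young, D. "On Richardson's Method for Solving Linear Systems with Positive Definite Matrices" J. Math. and Phys. 32 (1953) 243-255.

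(12) Altschuler, J.M. and Parrilo, P.A. "Acceleration by Stepsize Hedging II: Silver Stepsize Schedule for Smooth Convex Optimization" arXiv:2309.16530, 2023.

(13) Agafonov, A., Ashabokov, A., D'yakonov, A., Takáč, M., Gasnikov, A. and Kamzolov, D. "Optimal Parameter-Free Second-order Acceleration with Inexact Hessians under Generalized Smoothness" arXiv:2609.32977, 2026.

(14) Arjevani, Y. and Shamir, O. "On the Iteration Complexity of Oblivious First-Order Optimization Algorithms" ICML, 2016.

(15) Cartis, C., Gould, N.I.M. and Toint, Ph.L. "Worst-Case Evaluation Complexity and Optimality of Second-Order Methods for Nonconvex Smooth Optimization" arXiv:1709.07180, 2017.

(16) Guzmán, C. and Nemirovski, A. "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization" J. Complexity 31 (2015) 1-14.

(17) Garg, A., Kothari, R., Netrapalli, P. and Sherif, S. "Near-Optimal Lower Bounds for Convex Optimization for All Orders of Smoothness" NeurIPS, 2021.
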